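\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\mathbf m}
\newcommand{\MM}{\mathbf M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\eC}{\tilde{\mathbf C}}
\newcommand{\One}{\mathbf 1}
\newcommand{\tp}{\mathsf T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\mom}{\mathrm g}
\newcommand{\emom}{\tilde{\mathrm g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
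\DeclareMathOperator{\hull}{hull}

\title{Source Identification for Mixtures of Product Distributions\\
in Quadratic Time and with Sharp Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify a mixture of $k$ product distributions on $n$ bits, of which an unknown $2k-1$ are
$\zeta$-separated, using $2^{O(k)}(n^2+(\log k)^k n)$ arithmetic operations on approximate multilinear
moments. The best previous bound, due to Gordon, Jahn, Mazaheri, Rabani, and Schulman (COLT 2024), was
$2^{O(k)}n^{2k}$. For error $\eps$ and least mixing weight $\pmin$, our sample size is
$2^{O(k)}(k\zeta)^{-(4k-2)}(\pmin\eps)^{-2}\log n$. We prove that this is optimal up to the factor
$2^{O(k)}\log n$, which closes the gap between $\zeta^{-O(k)}$ and $(k\zeta)^{-\Omega(k)}$ left in that work.
With $\zeta$ in place of $k\zeta$, the upper bounds hold under a much weaker hypothesis: each pair of
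components differs by $\zeta$ on some $2k-1$ bits, which may depend on the pair.
\end{abstract}

\section{Introduction}

This paper shows that the parameters of a separated mixture of $k$ binary product distributions can be
recovered in time quadratic in the number $n$ of observable bits, for every $k$, from statistics that are
essentially no more accurate than necessary. Suppose that $2k-1$ of the bits are $\zeta$-separated (defined
below), and that we are not told which. Our algorithm needs the multilinear moments to within
$2^{-O(k)}\pmin(k\zeta)^{2k-1}\eps$. It returns every conditional probability to additive error $\eps$ and
every mixing weight to relative error $\eps$. Its expected runtime is
$2^{O(k)}(n^2+(\log k)^k n)$.\footnote{As in~\cite{GMRS21,GJMRS24}, runtime refers to the computation after
sampling, with unit-cost access to an empirical moment. We use exact real arithmetic and uniform random reals,
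and charge $k^{O(1)}$ operations for the eigenvalues of a $k\times k$ matrix.}

In the model, a hidden variable $H$ takes the value $j\in[k]$ with probability $\pi_j$, and the bits
$X_1,\dots,X_n$ are independent given $H$. A bit $X$ \emph{separates} components $j$ and $l$ \emph{by $\zeta$}
if $\Pr[X=1\mid H=j]$ and $\Pr[X=1\mid H=l]$ are at least $\zeta$ apart. It is \emph{$\zeta$-separated} if it
does so for all pairs, which forces $\zeta\le 1/(k-1)$.

One may ask to \emph{learn} such a mixture, meaning to find some model with nearly the right distribution.
This needs no separation: Feldman, O'Donnell, and Servedio~\cite{FOS08} do it in time $(nk/\eps)^{O(k^3)}$, and
Chen and Moitra~\cite{CM19} in time $k^{O(k^3)}(n/\eps)^{O(k^2)}$. \emph{Source identification} asks for the
true parameters, and is impossible without some assumption. With perfect statistics, $2k-1$ separated bits are
enough~\cite{TMM18}, and fewer are in general not~\cite{RSS14}.

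Gordon, Mazaheri, Rabani, and Schulman~\cite{GMRS21} made this criterion algorithmic. Given $3k-3$
$\zeta$-separated bits and moments of accuracy $\pmin^{O(\log k)}\zeta^{O(k^2\log k)}\eps$, they identify the
source in time $2^{O(k^2)}n^{O(k)}$. The strongest subsequent result we know of, and the one closest to ours,
is by Gordon, Jahn, Mazaheri, Rabani, and Schulman~\cite{GJMRS24}. It needs $2k-1$ $\zeta$-separated bits,
accuracy $\pmin^{O(1)}\zeta^{O(k)}\eps$, and time $2^{O(k)}n^{2k}$. That paper also proves a sample lower bound
of $(k\zeta)^{-\Omega(k)}$, and points out that a gap remains when $\zeta=k^{-1-o(1)}$. Both algorithms locate
the separated bits by exhaustive search.

Asking a single bit to tell all $k$ components apart is restrictive. For example, if all conditional
probabilities lie in $\{1/4,3/4\}$ and $k\ge3$, then no bit is separated, however different the components are.
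A more natural requirement is that each \emph{pair} of components be separated by $2k-1$ bits. With perfect
statistics this suffices, by the uniqueness theorem of Lovitz and Petrov~\cite{LP23}, and
Sivan~\cite{Siv26} has given an algorithm for exact input under their condition whose runtime is polynomial in
the size of the tensor, here $2^n$. Najafi, Motahari, and Rabiee~\cite{NMR20} cluster finite samples under a
pairwise assumption, but need far more separating bits, and time exponential in the sample size.

We improve on~\cite{GMRS21,GJMRS24} in three respects. First, the exponent of $n$ drops from $2k$ to $2$, and
no algorithm with the same access to moments can lower it further. Second, we determine the required accuracy
up to a factor $2^{O(k)}$, simultaneously in $\zeta$, $\pmin$ and $\eps$. For $\zeta=\Theta(1/k)$, the
dependence of the sample size on $k$ falls from $k^{O(k)}$ to $2^{O(k)}$. Third, the algorithm works under
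pairwise separation, still with only $2k-1$ bits per pair. Two questions stay open: whether the factor
$(\log k)^k$ in the runtime can be removed, and what the exact accuracy is under pairwise separation, where our
bounds agree in the exponent of $\zeta$ but differ by a factor $k^{O(k)}$.

The idea of the algorithm is as follows. The conditional means of a monomial in the bits form a vector in
$\R^k$. A large family of monomials therefore has a subfamily of size at most $4^k$ whose symmetric convex hull
is the same up to a constant factor~\cite{Bar12}. This lets us replace exhaustive search by a dynamic program
that raises the degree and prunes, in the manner of color coding~\cite{AYZ95} and representative
families~\cite{FLPS16}. The difficulty is that the vectors are hidden. We see them only through correlations
with other monomials, and to see them faithfully we seem to need the very family we are looking for. We break
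this circle with the \emph{synthetic bits} of~\cite{GMRS21}, built here from second moments alone. They let us
correlate a polynomial with a copy of itself, and so measure its length. Copies of degree $\log k$ turn out to
be enough. Once two good families are in hand, we finish with the diagonalization method of~\cite{LRA93}, as
in~\cite{GJMRS24}.

\section{Preliminaries and main theorem}

\paragraph{Notation}
We follow the notation of~\cite{GMRS21}, and take $k\ge2$ throughout. Let $\mm_{ij}=\Pr[X_i=1\mid H=j]$, and
call $\mm_i=(\mm_{i1},\dots,\mm_{ik})$ \emph{row} $i$. The entrywise product of row vectors is $u\odot v$, the
diagonal matrix with diagonal $u$ is $u_\odot$, and $\One$ is the all-ones vector. For $R\subseteq[n]$ put
$X_R=\prod_{i\in R}X_i$ and $\MM_R=\bigodot_{i\in R}\mm_i\in[0,1]^k$. For a family $\cA$ of sets, $\MM[\cA]$ is
the matrix with rows $\MM_A$, $A\in\cA$. For families using disjoint sets of rows,
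$\cA+\cB=\{A\cup B:A\in\cA,\,B\in\cB\}$.

The norm $\|\cdot\|$ of a matrix is the largest $\ell_1$ norm of a row; it is submultiplicative. The
\emph{weight} of a linear combination or of a polynomial is the $\ell_1$ norm of its coefficients. We assume
$\pi_j\ge\pmin>0$ for all $j$, and set $\ip uv=\sum_j\pi_ju_jv_j$ and $\|v\|_\pi=\ip vv^{1/2}$. Thus
$\|v\|_\infty\le\|v\|_\pi/\sqrt{\pmin}$.

\paragraph{The empirical multilinear moments}
Let $\mom(R)=\E X_R$. Conditional independence gives $\mom(R\cup R')=\ip{\MM_R}{\MM_{R'}}$ for \emph{disjoint}
$R,R'$. The input consists of estimates $\emom(R)$. It is \emph{$\delta$-accurate} if
$|\emom(R)-\mom(R)|\le\delta$ whenever $|R|\le3k$. An output $(\tilde\pi,\tilde\mm)$ is
\emph{$\eps$-correct} if, after relabeling the components,
\[ |\tilde\pi_j-\pi_j|\le\eps\pi_j\quad\text{and}\quad|\tilde\mm_{ij}-\mm_{ij}|\le\eps\qquad\text{for all }i,j. \]

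\paragraph{Separation}
We treat two hypotheses together, by means of a parameter $\rho\le2$.
\begin{itemize}
\item[(Sep)] At least $2k-1$ rows are $\zeta$-separated. In this case $\rho=k\zeta$.
\item[(Pair)] For every $j\ne l$, at least $2k-1$ rows $i$ have $|\mm_{ij}-\mm_{il}|\ge\zeta$. In this case
$\rho=\zeta$.
\end{itemize}

\paragraph{Main theorem}
The algorithm is given $k$, $\zeta$, $\rho$ and $\pmin$. Let $t=\lceil\log_2k\rceil$ and $h=\min\{t,n/k\}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ for which the following holds. Let the model satisfy \textup{(Sep)} or
\textup{(Pair)}, let $0<\eps<1$, and let the input be $\delta$-accurate, where
\begin{equation}\label{eq:delta}
\delta\le2^{-c_0k}\,\pmin\,\rho^{2k-1}\,\eps .
\end{equation}

$(i)$ Algorithm~\ref{alg} halts in expected time $2^{O(k)}(n^2+h^kn)$, and its output is always
$\eps$-correct. Indeed, the output is $\eps$-correct for every $k$-component model, separated or not, for which
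the input is $\delta$-accurate.

$(ii)$ If we are told a set of $O(k)$ rows that satisfies the hypothesis by itself, the expected time is
$2^{O(k)}+O(k^2n)$.

$(iii)$ An input satisfying~\eqref{eq:delta} is obtained, with probability at least $0.99$, from
$2^{O(k)}\rho^{-(4k-2)}(\pmin\eps)^{-2}\log n$ samples.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\zeta\le1/(10k)$, $\pmin\le1/(4k)$ and $\eps\le1/(100k)$. Consider algorithms that are $\eps$-correct with
probability at least $2/3$ on every model satisfying \textup{(Sep)}.

$(i)$ For any $n\ge2k-1$, such an algorithm cannot tolerate errors of $3\pmin(5k\zeta)^{2k-1}\eps$ in the
moments. If it is given samples instead, it needs $2^{-O(k)}(k\zeta)^{-(4k-2)}(\pmin\eps)^{-2}$ of them.

$(ii)$ For $n\ge2k$ and $0<\delta<1/2$, such an algorithm that tolerates errors of $\delta$ in the moments must
in the worst case read $\Omega\big(n^2/(k\log(1/\delta))^2\big)$ of them, even if all degrees are available.
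\end{theorem}

\section{Algorithm}

\paragraph{Further definitions}
Let $\hull(\cA)$ be the set of linear combinations of weight at most $1$ of the vectors $\MM_A$, $A\in\cA$.
Call $\cA$ \emph{$L$-resolving} if every standard basis vector of $\R^k$ lies in $L\cdot\hull(\cA)$. Such a
family has at least $k$ members. If it has exactly $k$, the condition says that $\|\MM[\cA]^{-1}\|\le L$. We fix
\[ L_0=(64/\rho)^{k-1},\qquad L=2^{10k}L_0,\qquad\gamma=\zeta/(4k^7). \]
We use two tools from linear algebra, which are justified in Appendix~\ref{app}. In the first, part (a) is the
barycentric spanner of Awerbuch and Kleinberg~\cite{AK08}, and part (b) combines it with Barvinok's tensor
power argument~\cite{Bar12}. The second is a standard property of complete pivoting.

\begin{lemma}\label{lem:span}
Consider a list of $N$ vectors in $\R^d$.

(a) In $d^{O(1)}N$ operations we can select at most $d$ of them (a \emph{narrow spanner}), and express every
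listed vector as a combination of these with coefficients in $[-2,2]$.

(b) In $2^{O(d)}N$ operations we can select at most $4^d$ of them (a \emph{wide spanner}), so that every listed
vector is a combination of these of weight at most $4$.
\end{lemma}

\begin{lemma}\label{lem:sketch}
Suppose we are given an $N\times N'$ matrix that is entrywise within $\Delta$ of an unknown matrix $C$ of rank
at most $k$, with rows $C_r$. In $O(kNN')$ operations we can compute vectors $x_1,\dots,x_N\in\R^k$, the
\emph{sketches} of the rows, such that
\[ \textstyle\sum_rc_rx_r=0\quad\Longrightarrow\quad\big\|\sum_rc_rC_r\big\|_\infty\le2^{O(k)}\Delta\|c\|_1 . \]
\end{lemma}

\paragraph{Strategy}
The algorithm makes independent trials until one of them produces an output. A trial begins by coloring the
rows independently. Color $0$ has probability $1/2$, and each of the colors $1,\dots,2k-2$ has probability
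$1/(4k-4)$. Let $I_c$ be the set of rows of color $c$, and let
\[ S=I_1\cup\dots\cup I_{k-1},\qquad T=I_k\cup\dots\cup I_{2k-2}. \]
The trial looks for $L$-resolving families $\cA\subseteq2^S$ and $\cB\subseteq2^T$ of size $k$, and for a
combination of bits in $I_0$ whose conditional means are distinct. From these it computes a candidate model and
checks it. Whenever a step cannot be carried out, the current candidate is dropped.

\subsection{Synthetic bits and synthetic monomials}\label{sec:synth}

Sketch the rows of the matrix $[\emom(\{i,i'\})]_{i\in S,\,i'\notin S}$. For $s=1,\dots,t$, let $K_s$ index a
narrow spanner of the sketches of $S\setminus(K_1\cup\dots\cup K_{s-1})$. The \emph{reserve}
$K=K_1\cup\dots\cup K_t$ has at most $hk$ rows.

For $i\in S\setminus K$ and $s\le t$, the sketch of row $i$ is a combination of the sketches of the rows
$r\in K_s$, with coefficients $c_r\in[-2,2]$. Using these coefficients define the synthetic bit
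$Y_{i,s}=\sum_{r\in K_s}c_rX_r$. For $R=\{i_1<\dots<i_s\}\subseteq S\setminus K$ with $s\le t$, define
\[ Y_R=Y_{i_1,1}Y_{i_2,2}\cdots Y_{i_s,s}. \]
Since the $K_s$ are disjoint, $Y_R$ is a multilinear polynomial in the reserved bits. Its weight and its number
of terms are at most $(2k)^t=2^{O(k)}$. It will serve as a copy of $X_R$.

\subsection{Constructing two resolving families}\label{sec:families}

\paragraph{Pruning}
A \emph{test} for a family $\cF$ is a multilinear polynomial $Y$ in bits that occur in no member of $\cF$. If
$y\in\R^k$ is its vector of conditional means, then $\E[X_RY]=\ip{\MM_R}y$ for $R\in\cF$. By expanding $Y$, we
can estimate this number to within $\delta$ times the weight of $Y$.

To \emph{prune} $\cF$ against a list of tests, we form the matrix of these estimates, with a row for each
$R\in\cF$ and a column for each test. The true matrix has rank at most $k$. We sketch the rows, and keep the
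members of $\cF$ that index a spanner of the sketches. The pruning is called wide or narrow according to the
spanner used. To prune \emph{against a family} $\cD$ is to use the tests $X_D$, $D\in\cD$. To prune
\emph{against copies} is to use the tests $Y_R$, $R\in\cF$.

\paragraph{Compression}
Let $J_1,\dots,J_s$ be disjoint sets of rows, $s<k$, and let $\cJ_r=\{\emptyset\}\cup\{\{i\}:i\in J_r\}$. The
members of $\cJ_1+\dots+\cJ_s$ are the \emph{transversals} of these sets. To \emph{compress} $J_1,\dots,J_s$, we
start from $\cF_0=\{\emptyset\}$, let $\cF_r$ be a wide pruning of $\cF_{r-1}+\cJ_r$ for $r=1,\dots,s$, and
return a narrow pruning of $\cF_s$. The result consists of at most $k$ transversals.

\paragraph{The two families}
Divide the colors $1,\dots,k-1$ into $q=\lceil(k-1)/t\rceil$ groups of at most $t$ colors. For each group,
compress its sets $I_c\setminus K$ against copies. Call the results $\cG_1,\dots,\cG_q$, and put
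$\cG=\cG_1+\dots+\cG_q$. Since $tq\le2k$, we have $|\cG|\le k^q\le2^{tq}\le4^k$. This bound is the reason for
taking $t\approx\log k$.

The reserve may have swallowed rows that we need, so we guess them. For each $\Gamma\subseteq K$ with
$|\Gamma|<k$ we set $\cA_0=\cG+2^\Gamma$. We compress $I_k,\dots,I_{2k-2}$ against $\cA_0$ and call the result
$\cB$. Then we let $\cA$ be a narrow pruning of $\cA_0$ against $\cB$. We go on only if $|\cA|=|\cB|=k$.

\subsection{Recovering the parameters}\label{sec:recover}

With $A$ ranging over $\cA$ and $B$ over $\cB$, define column vectors and $k\times k$ matrices
\[ a=[\emom(A)],\quad b=[\emom(B)],\quad\eC=[\emom(A\cup B)],\quad
\eC_i=[\emom(A\cup B\cup\{i\})]\quad(i\in I_0). \]
Let $W\subseteq I_0$ index a narrow spanner of the $\eC_i$, regarded as vectors in $\R^{k^2}$. Draw independent
uniform $r_w\in[-1,1]$, and put
\[ Z=k^{-2}\sum_{w\in W}r_wX_w,\qquad\eC_Z=k^{-2}\sum_{w\in W}r_w\eC_w . \]
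We go on only if $\eC$ is invertible and the eigenvalues $\lambda_1,\dots,\lambda_k$ of $\eC_Z\eC^{-1}$ are
real, lie in $[-2,2]$, and are at least $\gamma/2$ apart. Choose nonzero row vectors $u_j,v_j$ with
$u_j(\eC_Z-\lambda_j\eC)=0$ and $(\eC_Z-\lambda_j\eC)v_j^\tp=0$. As the eigenvalues are distinct, the $u_j$ form
a basis, so do the $v_j$, and $u_j\eC v_l^\tp=0$ for $j\ne l$. Hence $d_j=u_j\eC v_j^\tp\neq0$. Define
$\tilde\pi$, and matrices $P,Q$ with rows $P_j,Q_j$, by
\[ \tilde\pi_j=\frac{(u_ja)(v_jb)}{d_j},\qquad P_j=\frac{v_jb}{d_j}\,u_j,\qquad Q_j=\frac{u_ja}{d_j}\,v_j . \]
These do not depend on how $u_j$ and $v_j$ are scaled, and they satisfy
\begin{equation}\label{eq:PQ}
P\eC Q^\tp=\tilde\pi_\odot,\qquad P\eC_ZQ^\tp=\tilde\pi_\odot\lambda_\odot,\qquad Pa=Qb=\tilde\pi^\tp .
\end{equation}

\paragraph{Flagging a failure}
The candidate is \emph{accepted} if $\|P\|,\|Q\|\le2L$ and $\tilde\pi_j\ge\pmin/2$ for all $j$. In that case we
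output $\tilde\pi$ and the rows
\begin{equation}\label{eq:rows}
\tilde\mm_i^\tp=\tilde\pi_\odot^{-1}P\,[\emom(A\cup\{i\})]_{A\in\cA}\quad(i\notin S),\qquad
\tilde\mm_i^\tp=\tilde\pi_\odot^{-1}Q\,[\emom(B\cup\{i\})]_{B\in\cB}\quad(i\in S).
\end{equation}

\begin{algorithm}[t]
\caption{Identifies a mixture of product distributions under (Sep) or (Pair)}\label{alg}
\begin{algorithmic}[1]
\Loop
\State Color the rows at random, obtaining $I_0,\dots,I_{2k-2}$, $S$ and $T$.
\State Compute the reserve $K$ and the synthetic bits $Y_{i,s}$.
\State Compress each group of sets $I_c\setminus K$ against copies; $\cG\gets\cG_1+\dots+\cG_q$.
\For{$\Gamma\subseteq K$ with $|\Gamma|<k$}
\State $\cA_0\gets\cG+2^\Gamma$.
\State $\cB\gets$ compression of $I_k,\dots,I_{2k-2}$ against $\cA_0$.
\State $\cA\gets$ narrow pruning of $\cA_0$ against $\cB$.
\State Compute $W$, draw $Z$, and compute $\lambda,\tilde\pi,P,Q$.
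\State If the candidate is accepted, \Return $\tilde\pi$ and the rows~\eqref{eq:rows}.
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Runtime}\label{sec:time}

A trial has three parts.
\begin{enumerate}
\item Computing the reserve and the synthetic bits takes $k^{O(1)}n^2$ operations.
\item Computing $\cG$ takes $O(k)$ prunings. Each involves a square matrix of side at most $4^k(n+1)$, whose
entries cost $2^{O(k)}$ apiece. The total is $2^{O(k)}n^2$.
\item There are at most $\sum_{s\le k}\binom{hk}s\le(eh)^k$ choices of $\Gamma$. Each costs $2^{O(k)}n$, because
$|\cA_0|\le8^k$.
\end{enumerate}
So a trial costs $2^{O(k)}(n^2+h^kn)$. Members of $\cA_0$ have size at most $2k-2$ and transversals have size
at most $k-1$, so no moment of degree above $3k$ is read.

\section{Analyzing the Algorithm}

We show that a trial accepts with probability $2^{-O(k)}$, and that any accepted candidate is correct.
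Separation is used only through Theorem~\ref{thm:core}, which is proved in Section~\ref{sec:core}. Errors are
measured by
\[ \kappa=L^2\delta/\pmin\qquad\text{and}\qquad\theta=\kappa/\gamma . \]
By~\eqref{eq:delta} and $\rho\le k\zeta$, we have $\kappa\le2^{(33-c_0)k}\zeta\eps$, and hence
$\kappa\le\theta\le4k^72^{(33-c_0)k}\eps$.

We write $O^*(x)$ for a number, vector or matrix whose entries have magnitude at most $k^{O(1)}x$. The constants
implicit in $O(\cdot)$ and $O^*(\cdot)$ in the lemmas below do not depend on $c_0$, and there are finitely many
of them. We can therefore take $c_0$ so large that each bound $2^{O(k)}\sqrt\kappa$ is below $1/(2k)$, each
$O^*(\theta)$ is below $\eps/10$, and each $O^*(\kappa)$ is below $\gamma/10$.

\subsection{Good colorings}

Fix a narrow spanner $E\subseteq[n]$ of the true rows, so $|E|\le k$. Theorem~\ref{thm:core} lets us fix, in
this order:
\begin{itemize}
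\item a set $S^*$ of $k-1$ rows, disjoint from $E$, such that $2^{S^*}$ is $L_0$-resolving;
\item a set $T^*$ of $k-1$ rows, disjoint from $S^*$, such that $2^{T^*}$ is $L_0$-resolving;
\item a set $W^*$ of fewer than $k$ rows, disjoint from $S^*\cup T^*$, such that each pair of components is
separated by $\zeta/k$ in some row of $W^*$.
\end{itemize}

\begin{definition}
A coloring is \emph{good} if $S^*$ receives all the colors $1,\dots,k-1$, the set $T^*$ receives all the colors
$k,\dots,2k-2$, and every row of $(E\cup W^*)\setminus T^*$ receives color $0$.
\end{definition}

The three sets in this definition are disjoint. So a coloring is good with probability at least
\begin{equation}\label{eq:good}
\left(\frac{(k-1)!}{(4k-4)^{k-1}}\right)^22^{-2k}\ge(8e)^{-2k}.
\end{equation}

\begin{lemma}\label{lem:copy}
Under a good coloring, the vector $y_R$ of conditional means of $Y_R$ satisfies
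$\|y_R-\MM_R\|_\pi\le2^{O(k)}\sqrt\delta$.
\end{lemma}
\begin{proof}
Let $y_{i,s}$ be the vector of conditional means of $Y_{i,s}$, and let $v=\mm_i-y_{i,s}$. This is a combination
of rows of $S$ of weight at most $2k+1$, and the same combination of sketches vanishes. By
Lemma~\ref{lem:sketch}, $|\ip v{\mm_{i'}}|\le2^{O(k)}\delta$ for every $i'\notin S$. As the coloring is good,
this includes every $i'\in E$. But $v$ is also a combination of the rows of $E$, of weight at most $2k(2k+1)$.
Hence $\ip vv\le2^{O(k)}\delta$.

The factors of $Y_R$ are independent given $H$, so $y_R=y_{i_1,1}\odot\dots\odot y_{i_s,s}$. Replace these
factors by the true rows one at a time. All factors have $\ell_\infty$ norm at most $2k$, so the total change in
$\|\cdot\|_\pi$ is at most $t(2k)^t2^{O(k)}\sqrt\delta$.
\end{proof}

\subsection{Bounding the loss in pruning}

\begin{definition}
A family $\cF'$ \emph{$(\alpha,\eta)$-covers} $\cF$ if every $\MM_R$, $R\in\cF$, is within $\ell_\infty$
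distance $\eta$ of $\alpha\cdot\hull(\cF')$.
\end{definition}

\begin{observation}\label{obs}
Suppose that $\cF'$ $(\alpha,\eta)$-covers $\cF$.
\begin{enumerate}
\item If $\cF''$ $(\alpha',\eta')$-covers $\cF'$, then it $(\alpha\alpha',\eta+\alpha\eta')$-covers $\cF$.
\item If $\cD$ uses none of the rows used by $\cF$ or $\cF'$, then $\cF'+\cD$ $(\alpha,\eta)$-covers $\cF+\cD$.
\item If $\cF$ is $L'$-resolving and $L'\eta\le1/(2k)$, then $\cF'$ is $2\alpha L'$-resolving.
\end{enumerate}
\end{observation}
\begin{proof}
The first claim follows by substitution, and the second because $\|\MM_D\|_\infty\le1$. For the third, there is
a $k\times k$ matrix $V$ with rows in $\alpha L'\hull(\cF')$ and $\|V-I\|\le kL'\eta\le1/2$. Then
$\|V^{-1}\|\le2$, so the rows of $I=V^{-1}V$ lie in $2\alpha L'\hull(\cF')$.
\end{proof}

\begin{lemma}\label{lem:prune}
Let the coloring be good, and let $\cF$ be pruned either against copies or against an $L$-resolving family.
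The result $(\alpha,\,2^{O(k)}\sqrt\kappa/L)$-covers $\cF$, where $\alpha=4$ for a wide pruning and $\alpha=2k$
for a narrow one.
\end{lemma}
\begin{proof}
Fix a member of $\cF$. Its sketch equals a combination of the retained sketches of weight at most $\alpha$.
Move everything to one side of this equation, and let $v=\sum_{R\in\cF}c_R\MM_R$ be the corresponding
combination of true vectors. Then $\|c\|_1\le2k+1$, and our task is to bound $\|v\|_\infty$. All tests have
weight $2^{O(k)}$, so Lemma~\ref{lem:sketch} gives $|\ip vy|\le2^{O(k)}\delta$ for the vector $y$ of conditional
means of each test.

If the tests are copies, then Lemma~\ref{lem:copy} and the Cauchy--Schwarz inequality give
\[ \|v\|_\pi^2=\sum_Rc_R\big(\ip v{y_R}+\ip v{\MM_R-y_R}\big)\le2^{O(k)}\big(\delta+\sqrt\delta\,\|v\|_\pi\big). \]
So $\|v\|_\pi\le2^{O(k)}\sqrt\delta$, and $\|v\|_\infty\le2^{O(k)}\sqrt{\delta/\pmin}=2^{O(k)}\sqrt\kappa/L$.

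If the tests come from an $L$-resolving family, write the basis vector $e_j$ as a combination of their vectors
of weight at most $L$. Then $\pi_j|v_j|=|\ip v{e_j}|\le2^{O(k)}L\delta$. So
$\|v\|_\infty\le2^{O(k)}\kappa/L\le2^{O(k)}\sqrt\kappa/L$.
\end{proof}

\begin{lemma}\label{lem:AB}
If the coloring is good and $\Gamma=S^*\cap K$, then $\cA$ and $\cB$ are $L$-resolving and have $k$ members each.
\end{lemma}
\begin{proof}
Consider a compression of $J_1,\dots,J_s$ in which Lemma~\ref{lem:prune} applies to every pruning, with error at
most $\eta$. By induction and the first two parts of Observation~\ref{obs}, $\cF_r$ $(4^r,4^r\eta)$-covers
$\cJ_1+\dots+\cJ_r$. Therefore the result of the compression covers the transversals with parameters
\begin{equation}\label{eq:compress}
\big(2k\,4^s,\ 2^{O(k)}\sqrt\kappa/L\big).
\end{equation}

This applies to each of $\cG_1,\dots,\cG_q$, with first parameter at most $2k\,4^t\le16^t$. Replace the
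transversals of the groups by their compressions, one group at a time. Since $16^{tq}\le2^{8k}$, we find that
$\cG$ $(2^{8k},2^{O(k)}\sqrt\kappa/L)$-covers the transversals of $I_1\setminus K,\dots,I_{k-1}\setminus K$. These
include all subsets of $S^*\setminus K$. So $\cA_0$ covers $2^{S^*}$ with the same parameters. By the third part
of Observation~\ref{obs} and the choice of $c_0$, the family $\cA_0$ is $2^{8k+1}L_0$-resolving, and in
particular $L$-resolving.

It follows that~\eqref{eq:compress} applies to $\cB$, with $s=k-1$. All subsets of $T^*$ are transversals, so
$\cB$ is $k4^kL_0$-resolving, and hence $L$-resolving. Now Lemma~\ref{lem:prune} applies to the pruning that
produces $\cA$. So $\cA$ is resolving with parameter $4k\cdot2^{8k+1}L_0\le L$. Finally, a resolving family has
at least $k$ members, and a narrow pruning has at most $k$.
\end{proof}

\subsection{Solving for the model}

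Let $\bA=\MM[\cA]$ and $\bB=\MM[\cB]$, and let $z\in[-1,1]^k$ be the vector of conditional means of $Z$. The
sets $S,T,I_0$ are disjoint under every coloring. So $a$, $b$, $\eC$, $\eC_i$, $\eC_Z$ are entrywise within
$\delta$ of, respectively,
\begin{equation}\label{eq:true}
\bA\pi^\tp,\qquad\bB\pi^\tp,\qquad\bA\pi_\odot\bB^\tp,\qquad\bA\pi_\odot(\mm_i)_\odot\bB^\tp,\qquad
\bA\pi_\odot z_\odot\bB^\tp .
\end{equation}

\begin{lemma}\label{lem:complete}
If the coloring is good and $\Gamma=S^*\cap K$, the candidate is accepted with probability at least $1/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:AB}, $\|\bA^{-1}\|,\|\bB^{-1}\|\le L$. We first show that the entries of $z$ are likely to be
$\gamma$ apart. The $(j,j)$ entry of $\pi_\odot^{-1}\bA^{-1}\eC_i\bB^{-\tp}$ is a linear function of $\eC_i$,
and by~\eqref{eq:true} it is within $\kappa$ of $\mm_{ij}$. So the relation $\eC_i=\sum_{w\in W}c_w\eC_w$,
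whose weight is at most $2k^2$, implies
\[ \Big\|\mm_i-\sum_wc_w\mm_w\Big\|_\infty\le(2k^2+1)\kappa\le\frac\zeta{4k}. \]
Given $j\ne l$, apply this to a row $i\in W^*$ that separates them by $\zeta/k$. It follows that some $w\in W$
separates them by $\zeta/(4k^3)$. Conditioning on all coefficients but $r_w$, we get
$\Pr[|z_j-z_l|<\gamma]\le4k^5\gamma/\zeta=k^{-2}$. So with probability at least $1/2$ the entries of $z$ are
pairwise at least $\gamma$ apart. Assume that they are.

Put $N=\bA^{-1}\eC\bB^{-\tp}$ and $N_Z=\bA^{-1}\eC_Z\bB^{-\tp}$. By~\eqref{eq:true},
\[ N=\pi_\odot+O^*(\kappa\pmin),\qquad N_Z=z_\odot\pi_\odot+O^*(\kappa\pmin). \]
Thus $N=(I+O^*(\kappa))\pi_\odot$ is invertible, and $\eC_Z\eC^{-1}$ is similar to
$N_ZN^{-1}=z_\odot+O^*(\kappa)$. The Gershgorin discs of this real matrix are disjoint. So each contains exactly
one eigenvalue, which is real, and we may write $\lambda_j=z_j+O^*(\kappa)$. The conditions on the eigenvalues
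are therefore met.

Fix $j$, and scale $u_j$ so that $x=u_j\bA$ has $\|x\|_\infty=1$. Coordinate $l$ of $x(N_Z-\lambda_jN)=0$ reads
$\pi_lx_l(z_l-\lambda_j)=O^*(\kappa\pmin)$. Hence
\[ \pi_lx_l=O^*(\theta\pmin)\quad\text{and}\quad x_l=O^*(\theta)\qquad(l\ne j), \]
and after a change of sign $x_j=1$. Also $\|u_j\|_1\le L\|x\|_1\le(1+O^*(\theta))L$. The same statements hold
for $v_j$ and $x'=v_j\bB$. Consequently each of
\[ u_ja=x\pi^\tp+O^*(L\delta),\qquad v_jb=x'\pi^\tp+O^*(L\delta),\qquad d_j=xN(x')^\tp \]
equals $\pi_j(1+O^*(\theta))$; here we used $L\delta\le\kappa\pmin$. So $\tilde\pi_j=\pi_j(1+O^*(\theta))$ and
$\|P_j\|_1,\|Q_j\|_1\le(1+O^*(\theta))L$, and the candidate is accepted.
\end{proof}

The next lemma assumes nothing about the coloring, the separation, or the true mixing weights.

\begin{lemma}\label{lem:sound}
An accepted candidate is $\eps$-correct for every $k$-component model for which the input is $\delta$-accurate.
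\end{lemma}
\begin{proof}
Define $\bA,\bB,z$ from the model in question, and put
\[ F=P\bA,\qquad G=Q\bB,\qquad U=\tilde\pi_\odot^{-1}F\pi_\odot,\qquad V=\tilde\pi_\odot^{-1}G\pi_\odot . \]
Substitute~\eqref{eq:true} into~\eqref{eq:PQ}. As $\|P\|,\|Q\|\le2L$ and $\tilde\pi_j\ge\pmin/2$, we obtain
\begin{equation}\label{eq:U}
UG^\tp=I+O^*(\kappa),\qquad Uz_\odot G^\tp=\lambda_\odot+O^*(\kappa),\qquad U\One^\tp=\One^\tp+O^*(\kappa).
\end{equation}
So $U$ is invertible, and since $|\lambda_j|\le2$,
\[ Uz_\odot U^{-1}=(Uz_\odot G^\tp)(UG^\tp)^{-1}=\lambda_\odot+D,\qquad D=O^*(\kappa). \]
The $\lambda_j$ are $\gamma/2$ apart. By Gershgorin's theorem there is a unique labeling of the components for
which $z_j=\lambda_j+O^*(\kappa)$.

Entry $(j,l)$ of $Uz_\odot=(\lambda_\odot+D)U$ reads $(z_l-\lambda_j)U_{jl}=(DU)_{jl}$. For $j\ne l$ this gives
$|U_{jl}|\le O^*(\theta)\max_r|U_{rl}|$. So the largest entry of each column is on the diagonal, and
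$U=(I+O^*(\theta))f_\odot$, where $f$ is the diagonal of $U$. The third equation of~\eqref{eq:U} now gives
$f=\One+O^*(\theta)$. Hence $U=I+O^*(\theta)$, and the first equation gives $G=I+O^*(\theta)$.

Transposing the first two equations of~\eqref{eq:PQ} shows that~\eqref{eq:U} also holds with $V,F$ in place of
$U,G$. So $V=I+O^*(\theta)$, under the same labeling. Therefore
$\tilde\pi_j/\pi_j=G_{jj}/V_{jj}=1+O^*(\theta)$. Finally, \eqref{eq:rows} yields
$\tilde\mm_i^\tp=U\mm_i^\tp+O^*(\kappa)$ for $i\notin S$, and $\tilde\mm_i^\tp=V\mm_i^\tp+O^*(\kappa)$ for
$i\in S$. In both cases $\tilde\mm_i=\mm_i+O^*(\theta)$.
\end{proof}

The errors in this proof are below $\eps/10$. So the output remains $\eps$-correct if we normalize $\tilde\pi$
and truncate $\tilde\mm$ to $[0,1]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:good} and Lemma~\ref{lem:complete}, the expected number of trials is $2^{O(k)}$. Together with
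Section~\ref{sec:time} and Lemma~\ref{lem:sound}, this proves $(i)$. For $(ii)$, run the algorithm on the given
$O(k)$ rows, for which $h=O(1)$. Every other row lies outside $S$ and is recovered by~\eqref{eq:rows} in
$O(k^2)$ operations, with the guarantee of Lemma~\ref{lem:sound}. For $(iii)$, take equality
in~\eqref{eq:delta}. Hoeffding's inequality and a union bound over at most $(n+1)^{3k}$ moments show that
$O(\delta^{-2}k\log n)$ samples suffice.
\end{proof}

\section{The core stability bound}\label{sec:core}

\begin{theorem}\label{thm:core}
Assume \textup{(Sep)} or \textup{(Pair)}.

(a) Outside any $k$ or fewer rows there is a set $J$ of $k-1$ rows such that $2^J$ is
$(64/\rho)^{k-1}$-resolving.

(b) Outside any $2k-2$ rows there is a set of at most $k-1$ rows such that each pair of components is separated
by $\zeta/k$ in one of them.
\end{theorem}

To isolate a component we use a product of linear factors, one for each other component. This is the rank-one
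test vector of~\cite{GJMRS24}. Our gain comes from the choice of the rows and of their assignment to components.

\begin{lemma}\label{lem:match}
Let $|J|=k-1$. Suppose that for every $j$ there is a bijection $\phi:[k]\setminus\{j\}\to J$ with
$\prod_{l\ne j}|\mm_{\phi(l),j}-\mm_{\phi(l),l}|\ge\beta^{k-1}>0$. Then $2^J$ is $(2/\beta)^{k-1}$-resolving.
\end{lemma}
\begin{proof}
The vector $\bigodot_{l\ne j}(\mm_{\phi(l)}-\mm_{\phi(l),l}\One)$ lies in $2^{k-1}\hull(2^J)$. It vanishes at
every $l\ne j$, and has magnitude at least $\beta^{k-1}$ at $j$.
\end{proof}

\paragraph{Separated rows}
In a separated row, a typical pair of entries is about $k\zeta$ apart. A random assignment takes advantage of
this.

\begin{lemma}\label{lem:sep}
Any $k-1$ rows that are $\zeta$-separated satisfy the hypothesis of Lemma~\ref{lem:match} with
$\beta=k\zeta/(2e)$.
\end{lemma}
\begin{proof}
Fix $j$. If row $i$ has $r$ entries below $\mm_{ij}$, then
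\[ \prod_{l\ne j}|\mm_{ij}-\mm_{il}|\ge\zeta^{k-1}r!\,(k-1-r)!\ge(\zeta/2)^{k-1}(k-1)!\ge\beta^{k-1}. \]
The last step uses $k^{k-1}/(k-1)!=\prod_{s<k}(1+1/s)^s\le e^{k-1}$. For a uniformly random $\phi$, the
expectation of $\sum_{l\ne j}\ln|\mm_{\phi(l),j}-\mm_{\phi(l),l}|$ is the average, over the rows $i$, of the
logarithm of the left side above. Some $\phi$ does at least as well as the average.
\end{proof}

\paragraph{Pairwise separated rows}
Now a row may be useful for only a few pairs, and yet the same $k-1$ rows must serve every $j$. We first solve a
discrete version of this problem. A \emph{cut} is a partition of $[k]$ into two nonempty sides, and it
\emph{splits} a set that meets both sides. The conclusion of the next lemma is the ``NAE condition'' of Gordon
and Schulman~\cite{GS22}, who showed that it implies full rank. We need to reach it online, so that we can
randomize the cuts afterwards. The potential in the proof is a Dilworth truncation, and is handled by the usual
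uncrossing argument.

\begin{lemma}\label{lem:game}
In each of $k-1$ rounds we name a pair of components, and an adversary replies with a cut that splits it. We can
choose the pairs so that, at the end, every nonempty $C\subseteq[k]$ is split by at least $|C|-1$ of the cuts.
\end{lemma}
\begin{proof}
For nonempty $C$, let $f(C)$ be $|C|-1$ minus the number of cuts so far that split $C$. Suppose $C$ and $C'$
intersect. A cut that splits their union splits at least one of them, and a cut that splits their intersection
splits both. Hence
\begin{equation}\label{eq:super}
f(C\cup C')+f(C\cap C')\ge f(C)+f(C').
\end{equation}
Let $\Phi$ be the maximum, over partitions of $[k]$, of the sum of $f$ over the blocks. Initially $\Phi=k-1$.
Singletons have $f=0$, so $\Phi\ge f(C)$ for all $C$. It is therefore enough to lower $\Phi$ in every round.

Before each round $f([k])>0$. Choose an inclusion-minimal $C$ with $f(C)>0$, and name any pair in $C$. We claim
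that in every maximizing partition, $C$ lies within one block. Suppose instead that it meets the blocks
$D_1,\dots,D_r$, with $r\ge2$. Minimality gives $f(C\cap D_s)\le0$ for each $s$. Add the blocks to $C$ one at a
time and apply~\eqref{eq:super}; the intersection at step $s$ is $C\cap D_s$. We obtain
\[ f(D_1\cup\dots\cup D_r)\ge f(C)+\sum_sf(D_s)>\sum_sf(D_s), \]
so merging these blocks improves the partition. This proves the claim.

The new cut thus splits a block of every maximizing partition, and lowers its value. No partition gains, and all
values are integers. So $\Phi$ falls by at least $1$.
\end{proof}

\begin{lemma}\label{lem:pair}
Under \textup{(Pair)}, outside any $k$ or fewer rows there are $k-1$ rows that satisfy the hypothesis of
Lemma~\ref{lem:match} with $\beta=\zeta/32$.
\end{lemma}
\begin{proof}
Play the game of Lemma~\ref{lem:game}. In round $s$, at most $2k-2$ rows are excluded or already used, so some
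new row $i_s$ separates the named pair by $\zeta$. Draw $\tau_s$ uniformly from an open interval of length
$\zeta$ between the two entries. Reply with the cut between $\{j:\mm_{i_s,j}<\tau_s\}$ and its complement.

For every component $j$, conditionally on the earlier rounds,
\[ \E\sqrt{\zeta/|\mm_{i_s,j}-\tau_s|}\le\frac2\zeta\int_0^{\zeta/2}\sqrt{\zeta/x}\,dx=\sqrt8 . \]
So $\sum_j\prod_s\sqrt{\zeta/|\mm_{i_s,j}-\tau_s|}$ has expectation at most $k\,8^{(k-1)/2}$. Fix an outcome in
which it does not exceed this bound. Since $k^2\le4^{k-1}$,
\begin{equation}\label{eq:margin}
\prod_{s=1}^{k-1}|\mm_{i_s,j}-\tau_s|\ge(\zeta/32)^{k-1}\qquad\text{for all }j.
\end{equation}

Now fix $j$, and join $l\ne j$ to round $s$ if the $s$th cut splits $\{j,l\}$. The neighbors of a set
$C\subseteq[k]\setminus\{j\}$ are the rounds whose cuts split $C\cup\{j\}$, and there are at least $|C|$ of
these. By Hall's theorem there is a perfect matching. If $l$ is matched to $s$, put $\phi(l)=i_s$. Then $\tau_s$
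lies between $\mm_{i_s,j}$ and $\mm_{i_s,l}$, so $|\mm_{i_s,j}-\mm_{i_s,l}|\ge|\mm_{i_s,j}-\tau_s|$. The lemma
follows from~\eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Part (a) follows from Lemma~\ref{lem:match}, with Lemma~\ref{lem:sep} under (Sep) and Lemma~\ref{lem:pair} under
(Pair).

For (b), maintain a partition of $[k]$, initially with one block, such that any two components in different
blocks are separated by $\zeta/k$ in a chosen row. If $j\ne l$ share a block, choose a permitted row that
separates them by $\zeta$. Between these two entries there is an open interval of length $\zeta/k$ that contains
no entry of the row. Cut every block at this interval. The number of blocks grows, so after at most $k-1$ steps
all blocks are singletons.
\end{proof}

\section{Lower bounds}

For part $(i)$ of Theorem~\ref{thm:lower} we use two distributions on the line whose first $2k-2$ moments agree,
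as in~\cite{RSS14,WY20}. The exponent $2k-1$ is also familiar from super-resolution~\cite{BGY21}. The points
below are arranged so that the bound tracks $k\zeta$, $\pmin$ and $\eps$ at once.

\begin{proof}[Proof of Theorem~\ref{thm:lower}$(i)$]
Let $a=\lfloor(k-2)/2\rfloor$ and $b=\lceil(k-2)/2\rceil$. Let $x_1=1/4$, let $x_2,\dots,x_k$ be the integers
$-a,\dots,b$, and put $\omega_j=\prod_{l\ne j}|x_j-x_l|$. For $j\ge2$,
\[ \omega_1=\tfrac14\prod_{s=1}^a(s+\tfrac14)\prod_{s=1}^b(s-\tfrac14)\le\tfrac14\,a!\,b!
\le\tfrac14(x_j+a)!\,(b-x_j)!\le\omega_j . \]
Set $\mu=2k\pmin\le1/2$, $h_1=\eps$, and $h_j=\mu\eps\omega_1^2/\omega_j^2\le\eps$ for $j\ge2$. Let
$x_j'=x_j+h_j$. The unprimed and primed points alternate along the line. For each of these $2k$ points $p$, let
$w(p)=\prod_{p'\ne p}|p-p'|^{-1}$, the product being over the other points. By Lagrange interpolation, for every
polynomial $f$ of degree at most $2k-1$,
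\begin{equation}\label{eq:dd}
\sum_jw(x_j')f(x_j')-\sum_jw(x_j)f(x_j)=\text{the coefficient of $x^{2k-1}$ in $f$}.
\end{equation}
Taking $f=1$ shows that $\sum_jw(x_j)$ and $\sum_jw(x'_j)$ have a common value $\Sigma$.

The first model has weights $w(x_j)/\Sigma$, and $2k-1$ identical rows with entries $\frac12+5\zeta x_j$. Any
further rows are identically $\frac12$. The second model uses the $x_j'$ in the same way. Within a model the
points are at least $1/5$ apart and have magnitude at most $k/2$. So both models satisfy (Sep), with entries in
$[\frac14,\frac34]$.

\emph{The weights are admissible.} For $l\ne j$, the distance from $x_j$ or $x_j'$ to $x_l$ or $x_l'$ is within a
factor $1\pm4\eps$ of $|x_j-x_l|$. As $8k\eps\le0.08$, both $w(x_j)$ and $w(x_j')$ lie in
$[0.9,1.1]/(h_j\omega_j^2)$. Put $w_0=1/(\mu\eps\omega_1^2)$. Then this range is $[0.9,1.1]\mu w_0$ for $j=1$,
and $[0.9,1.1]w_0$ otherwise. So $0.9w_0\le\Sigma\le1.1kw_0$. In both models component $1$ is the lightest, with
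weight at least $0.9\mu/(1.1k)\ge\pmin$.

\emph{The models are far apart.} With $p$ ranging over the $2k-2$ points other than $x_1,x_1'$,
\[ \ln\frac{w(x_1)}{w(x_1')}=\int_{1/4}^{1/4+\eps}\sum_p\frac{dx}{x-p}. \]
For $p\in\{x_l,x'_l\}$ the summand is within $17\eps$ of $1/(\frac14-x_l)$. Moreover,
\[ \sum_{l\ge2}\frac1{\frac14-x_l}=4+\sum_{s=1}^a\frac1{s+\frac14}-\sum_{s=1}^b\frac1{s-\frac14}\ge4-\frac43, \]
because $b\le a+1$. So the integrand is at least $16/3-34k\eps\ge4$. The least weights of the two models thus
have ratio at least $e^{4\eps}>(1+\eps)/(1-\eps)$, and no output is $\eps$-correct for both.

\emph{The statistics are close.} By~\eqref{eq:dd} and $\omega_1\le k^{k-1}$, any multilinear moment differs
between the models by at most
\[ (5\zeta)^{2k-1}/\Sigma\le3\pmin(5k\zeta)^{2k-1}\eps=:\Delta . \]
This proves the first assertion. The probability of each outcome of the first $2k-1$ bits also differs by at
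most $\Delta$, and is at least $4^{-(2k-1)}$. The other bits are independent fair coins in both models. Hence the
$\chi^2$ divergence, and with it the Kullback--Leibler divergence, is at most $8^{2k-1}\Delta^2$. Success with
$N$ samples requires the two sample distributions to be at total variation distance at least $1/3$. By Pinsker's
inequality, $N\cdot8^{2k-1}\Delta^2\ge2/9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}$(ii)$]
Take uniform mixing weights and a uniformly random set $J$ of $2k-1$ rows. Each row in $J$ has entries equally
spaced from $\frac14$ to $\frac34$, and the other rows are identically $\frac12$. This model satisfies (Sep), and
an $\eps$-correct output determines $J$.

Let $d=\log_{4/3}(1/\delta)$. If $|R\cap J|\le1$ then $\mom(R)=2^{-|R|}$. If $|R|>d$ then $\mom(R)$ and
$2^{-|R|}$ both lie in $[0,\delta]$. Supply $\emom(R)=2^{-|R|}$ in these two cases, and the true moment otherwise.

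Suppose the algorithm reads at most $N$ moments. Compare its run with the run, on the same random choices and
stopped after $N$ reads, in which every answer is $2^{-|R|}$. The latter is independent of $J$, so its output
determines the right set with probability at most $1/\binom n{2k-1}\le1/4$. The two runs agree unless the latter
reads a set of size at most $d$ that contains two rows of $J$. This has probability at most
$N\cdot(d^2/2)(2k/n)^2$. Hence $2Nd^2k^2/n^2\ge2/3-1/4$.
\end{proof}

\appendix
\section{Miscellaneous Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Awerbuch and Kleinberg~\cite{AK08} prove the following. Given a compact set that spans $\R^d$, one can find $d$
of its points such that every point of the set is a combination of them with coefficients in $[-2,2]$. This takes
$O(d^2\log d)$ optimizations of a linear function over the set, and $d^{O(1)}$ further operations. Applying this
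within the span of our list, and solving for the coefficients, gives (a).

For (b), map each vector to the vector of all monomials of degree $d$ in its coordinates. There are
$D=\binom{2d-1}d\le4^d/2$ of these. Apply (a) to the images, and let $V$ be the set of original vectors selected.
For a linear functional $\psi$, the quantity $\psi(x)^d$ is linear in the image of $x$. So every listed $x$
satisfies $|\psi(x)|^d\le2D\max_{v\in V}|\psi(v)|^d$, and hence $|\psi(x)|\le4\max_{v\in V}|\psi(v)|$. By the
separating hyperplane theorem, $x/4$ lies in the convex hull of $\pm V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Run $k$ steps of Gaussian elimination on the given matrix $\tilde C$, each time pivoting on an entry of largest
magnitude in the residual. Stop early if the residual vanishes. This writes $\tilde C=XY+D$, where $X$ has $k$
columns (padded with zeros if necessary) and $D$ is the final residual. The sketches are the rows of $X$. If
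$cX=0$ then $cC=c(C-\tilde C+D)$. So it suffices to show that the entries of $D$ are at most $2^{O(k)}\Delta$.

Assume $D\ne0$. Let $p_1,\dots,p_k$ be the magnitudes of the pivots, and let $p_{k+1}$ be that of the next pivot,
a largest entry of $D$. The submatrix of $\tilde C$ on the $k+1$ pivot rows and columns, taken in pivot order, is
the product of a unit lower triangular matrix, the diagonal matrix of pivots, and a unit upper triangular matrix.
The triangular factors have entries in $[-1,1]$, so by substitution their inverses have norm at most $2^k$. The
inverse of the submatrix therefore has norm at most $4^k/\min_sp_s$. The corresponding submatrix of $C$ is
singular, and differs from it by at most $(k+1)\Delta$ in norm. Hence $\min_sp_s\le(k+1)4^k\Delta$. An elimination
step at most doubles the largest entry, so $p_{k+1}\le(k+1)8^k\Delta$.
\end{proof}

\end{document}
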